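# Modified K-means Algorithm with Local Optimality Guarantees in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Metel and Takeda modified the K-means algorithm so that it stops at a clustering that no single reassignment can improve. Their guarantee on the number of iterations is only that it is finite. We give a randomized modification with the same output guarantee and the same cost per iteration. On Gaussian-perturbed data, its expected number of iterations is polynomial in the number of points $N$, the number of clusters $K$, the dimension $d$ and the inverse noise level. The best earlier smoothed bound for reaching such a clustering contains the factor $K^{12Kd}$. Our bound remains valid when the output must be optimal against simultaneous reassignments of $r$ points. For fixed $r$, $K$ and $d$, an iteration then takes $O(N\log^{r-1}N)$ time on every dataset. The results extend to weighted data and to Bregman divergences of bounded condition number.

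## 1. Introduction

The K-means algorithm (Lloyd, 1982) can take exponentially many iterations (Vattani, 2011), but it takes polynomially many in expectation once the data are slightly perturbed (Arthur et al., 2011). Its output, however, need not be locally optimal. Li et al. (2025) gave a counterexample and proposed LO-K-means, which also tries single-point moves in the manner of Hartigan and Wong (1979). Their Theorems 4.4 and 4.5 show that it reaches a discrete locally optimal (D-local) solution in finitely many iterations, each as cheap as a K-means iteration.

Finiteness follows there from counting the $K^N$ assignments. A polynomial worst-case bound is unlikely for any algorithm, since finding a D-local solution is PLS-complete (Manthey et al., 2024). For perturbed data, the bound of Manthey and van Rhijn (2024) is exponential in $Kd$. This leaves the following question.

> *Can a modified K-means algorithm guarantee local optimality and also have polynomial smoothed running time?*

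We show that it can, for all $K$ and $d$. The algorithm adds a little noise to the data and removes it gradually while it searches. The answer is verified on the original data, so it is exactly locally optimal.

A second closely related work is Lyu et al. (2026), who strengthen D-local optimality to $r$-point local optimality and treat $r=2$. For fixed $K$ and $d$, their search has a quadratic worst-case bound in $N$. It takes $O(N\log N)$ time in probability for certain i.i.d. samples whose clusters have linear size. They prove finite termination but no quantitative bound on the number of searches.

**Our contribution**

- We find a D-local solution in $O(\beta^5N^{11}(d+\log K)^6/\sigma^2)$ expected iterations under Gaussian noise of standard deviation $\sigma$ (Theorem 4.3). Here $\beta$ is a condition number, equal to 1 for ordinary K-means. Time per iteration and space match those of the K-means algorithm.
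- The same iteration bound holds for $r$-point local optimality, for every $r$.
- For fixed $r,K,d,\beta$, we either certify $r$-point local optimality or improve the clustering in deterministic time $O(N\log^{r-1}N)$, with no assumption on the data distribution or the cluster sizes (Theorems 4.2 and 4.6).

**Notation.** Let $[N]=\{1,\dots,N\}$ and $M=Nd$. A dataset is a vector $X=(x_1,\dots,x_N)\in\mathbb R^M$, and all norms are Euclidean. Real arithmetic (including roots, logarithms and rounding) has unit cost, as does drawing a uniform or Gaussian number.

## 2. Preliminaries

### 2.1. Problem Formulation

The input consists of distinct points $x_n\in\mathbb R^d$, weights scaled so that $1\le w_n\le\omega$, and an integer $2\le K<N$. We take $d\ge2$, since dynamic programming solves the problem globally on the line (see Grønlund et al., 2017). For an assignment $A:[N]\to[K]$ and centers $C=(c_k)$, let
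$$f(A,C)=\sum_n w_nD(x_n,c_{A(n)}),\qquad F_X(A)=\min_C f(A,C),\qquad G_X(A)=\sqrt{F_X(A)}.$$
We call $F_X$ the clustering loss, and omit $X$ when it is clear. Cluster $k$ has total weight $s_k(A)$ and, if it is non-empty, weighted mean $c_k(A)$.

Let $\mathcal P$ be the set of assignments with no empty cluster. Two members of $\mathcal P$ are considered equal if they differ only in the cluster labels.

A **$\sigma$-smoothed dataset** is $X\sim\mathcal N(Y,\varsigma^2I_M)$, where $0<\sigma\le\varsigma\le1$ and $\|Y\|\le2\sqrt M$. This includes the usual model $Y\in[0,1]^M$. The algorithm is given $\sigma$, but neither $Y$ nor $\varsigma$.

### 2.2. Bregman Divergences

The dissimilarity is a Bregman divergence $D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. The weighted means are then optimal centers (Banerjee et al., 2005), and
$$F_X(A)=\sum_nw_n\phi(x_n)-\sum_{k:\,s_k(A)>0}s_k(A)\,\phi(c_k(A)).\tag{1}$$
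Let $\Gamma\ge d$ bound the cost of evaluating $\phi$ and $D$.

**Assumption 2.1.** The function $\phi$ is differentiable on $\mathbb R^d$ and is scaled so that $\|x-y\|^2\le D(x,y)\le\kappa\|x-y\|^2$ for all $x,y$.

We make this assumption throughout and put $\beta=\kappa\omega$. Appendix A shows how it covers the squared Mahalanobis distance, as well as the KL and Itakura–Saito divergences on a box.

### 2.3. Local Optimality Conditions

For $P\in\mathcal P$, let $T_r(P)$ consist of the members of $\mathcal P\setminus\{P\}$ obtained by moving at most $r$ points.

**Definition 2.2** ($r$-local; Lyu et al., 2026). An assignment $P\in\mathcal P$ is *$r$-local* if $F(P)\le F(B)$ for all $B\in T_r(P)$.

Moves that empty a cluster can be ignored, because returning one of its points to that cluster never increases the loss. Hence 1-local is the same as D-local. A D-local solution is also locally optimal for the continuous relaxation, or C-local (Li et al., 2025, Proposition 2.5).

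## 3. K-means Algorithm and Local Moves

We use three operations.

1. The *K-means update* assigns every point to a nearest center.
2. A *single move* transfers one point $x$, of weight $w$, from cluster $a$ to cluster $b$. If $s_a>w$ and $s_b>0$, the loss changes by
$$w\big(D(x,c_b)-D(x,c_a)\big)-(s_a-w)D(c_a',c_a)-(s_b+w)D(c_b',c_b),\tag{2}$$
where $c_a'=c_a-\frac{w(x-c_a)}{s_a-w}$ and $c_b'=c_b+\frac{w(x-c_b)}{s_b+w}$ (Li et al., 2025, Lemma 4.1).
3. The *merge–split* $R(A)\in\mathcal P$ is formed as follows. If $A$ has no empty cluster, merge two clusters whose centers are closest. Then fill the empty clusters one at a time. Each receives a point that contributes most to the current loss among points not alone in their cluster.

Merging and splitting are familiar heuristics (see Nielsen and Nock, 2014). Here they serve to keep the centers apart.

### 3.1. Previous Research on Iteration Bounds

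Repeating improving single moves is Hartigan's method, studied by Telgarsky and Vattani (2010). For unit weights, the squared Euclidean distance and $4Kd\le N$, Manthey and van Rhijn (2024) bound its smoothed running time by
$$O\big(K^{12Kd+5}d^{12}N^{12.5+1/d}\ln^{4.5}(NKd)/\sigma^4\big).$$
They take a union bound over sequences of moves, so their result holds for every pivot rule. We analyze a different algorithm, and obtain no bound for Hartigan's method itself.

## 4. Denoising Locally-Optimal K-means Algorithm

We first describe the search performed in one iteration, and then the algorithm. All proofs are in Appendix B.

### 4.1. Sufficient Conditions for Locally Optimal Solutions

**Definition 4.1.** An *$r$-search* is a deterministic procedure that maps $X$ and $P\in\mathcal P$ to some $Q\in\mathcal P\setminus\{P\}$ such that

- **(S1)** $\min\{F(P),F(Q)\}\le F(R(P))$;
- **(S2)** every $B\in T_r(P)$ satisfies $F(Q)\le F(B)$ or $F(P)\le(1-\frac1{2N})F(B)$.

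Since $(1-\frac1{2N})^{-1/2}\ge1+\frac1{4N}$, condition (S2) gives
$$G(B)-G(P)\ge\min\Big\{G(Q)-G(P),\ \frac{G(P)}{4N}\Big\}\qquad\text{for all }B\in T_r(P).\tag{3}$$
In particular, $P$ is $r$-local if $F(Q)\ge F(P)$.

Enumerating $T_r(P)$ together with $R(P)$ gives an $r$-search. We can do better because $Q$ may lie outside $T_r(P)$, as in the permissive local search of Marx and Schlotter (2011).

We use exponential grids like those of Har-Peled and Mazumdar (2004). The *level* of a point $x$ in cluster $a$ of an assignment $A$ is the least number $\ell=2^iG(A)/N^2$, with $i\in\{0,1,\dots\}$, such that $\|x-c_a(A)\|\le\ell$. Divide the points of each cluster and level by a cubic grid whose cubes have diameter $\ell/(768r^4\beta^5)$. The resulting groups are the *cells* of $A$. Let $q=\lceil2\omega\rceil$.

> **Function 1: Search$(X,P)$**
>
> Record the K-means update of $P$. Explore a tree whose root, at depth 0, is $P$. At each node $A$:
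>
> 1. Record $A$, $R(A)$, and all results of a single move from $A$.
> 2. If the depth is less than $r-1$, do the following for every cell $\mathcal C$, lying in cluster $a$, and every $b\ne a$.
>    - Put $\tilde c_a=c_a(A)$ and $\tilde c_b=c_b(A)$. If $b$ is empty, take any point of $\mathcal C$ as $\tilde c_b$.
>    - Let $\mathcal L$ contain the $q+r$ points $y\in\mathcal C$ with the largest values of $D(y,\tilde c_a)-D(y,\tilde c_b)$, or all of $\mathcal C$ if it is smaller.
>    - For each non-empty $\mathcal U\subseteq\mathcal L$, create a child by moving $\mathcal U$ to $b$.
>
> Return a recorded member of $\mathcal P\setminus\{P\}$ of least loss. All choices and ties follow a fixed rule.

**Theorem 4.2.** Function 1 is an $r$-search.

For $r=1$ the tree consists of its root. The function then compares the K-means update, the best single move and the merge–split.

### 4.2. Modification to the K-means Algorithm

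Set
$$J=N(d+\lceil\log_2K\rceil),\qquad \bar\tau=\frac{\sigma^2}{2M^2},\qquad \Lambda=12\sqrt{\beta J},\qquad V=15\beta\sqrt{NJ}.$$
Function 2 follows a Brownian bridge from a noisy copy of the data back to $X$. It keeps a solution $P$ and a competitor $Q$, and takes longer steps when $P$ is well ahead.

> **Function 2: Denoise$(X,H)$**
>
> Put $\epsilon=400\beta N^2\Lambda^2V/H$. Draw $\tau$ uniformly from $(0,\bar\tau)$, and draw $Z\sim\mathcal N(0,I_M)$ conditioned on $\|Z\|^2\le2M$. Put $t=0$ and $X_0=X+\sqrt\tau Z$. Choose distinct $P,Q\in\mathcal P$ by a rule that sees only $X_0$ (a fixed pair suffices).
>
> Repeat at most $JH$ times, evaluating losses on $X_t$:
>
> 1. If $G(Q)<G(P)$, exchange $P$ and $Q$.
> 2. Replace $Q$ by Search$(X_t,P)$ if this lowers $G(Q)$.
> 3. Put $m=\min\{G(Q)-G(P),\,G(P)/(4N)\}$ and $\delta=(\epsilon+\max\{m,0\})/\Lambda$.
> 4. If $t+\delta^2>\tau$, leave the loop.
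> 5. With a fresh $Z'\sim\mathcal N(0,I_M)$, put
> $$X_{t+\delta^2}=X_t+\tfrac{\delta^2}{\tau-t}(X-X_t)+\delta\sqrt{1-\tfrac{\delta^2}{\tau-t}}\,Z',$$
> and increase $t$ by $\delta^2$.
>
> Return $P$.

> **Algorithm 1: Denoising LO-K-means**
>
> Start from any $P\in\mathcal P$. For $H=2,4,8,\dots$:
>
> 1. **Descent.** Repeat $H$ times: compute $Q=$ Search$(X,P)$; if $F_X(Q)\ge F_X(P)$, output $P$ and stop; otherwise put $P=Q$.
> 2. **New step.** Compute $P'=$ Denoise$(X,H)$. If $F_X(\text{Search}(X,P'))\ge F_X(P')$, output $P'$ and stop.

An *iteration* is one call to Search together with the accompanying updates. Any $r$-search may be used in place of Function 1.

**Theorem 4.3 (Main theorem).** Let $r\ge1$.

1. On every dataset, Algorithm 1 stops after finitely many iterations at an $r$-local solution. This solution is also D-local and C-local.
2. On a $\sigma$-smoothed dataset, the expected number of iterations is
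$$O\!\left(\frac{\beta^5N^{11}(d+\log K)^6}{\sigma^2}\right).$$
The expectation is over the data and the algorithm, and the implied constant is absolute.

The idea is that two nearly tied solutions respond differently to a random movement of the data, so keeping the better one lowers the expected loss. The loss cannot fall indefinitely, so near-ties occupy little of the path. On smoothed data, $X$ behaves like a random point of that path and is unlikely to be at a near-tie.

### 4.3. Method Variants and Comparisons

Searching on data with diminishing noise is the noising heuristic of Charon and Hudry (1993), which Liu et al. (2005) applied to K-means. Refining a computation until its answer can be certified follows Beier and Vöcking (2006).

If the search is done by enumeration, part 1 of Theorem 4.3 holds for every Bregman divergence. One abandons Function 2 whenever a noisy point leaves the interior of the domain of $\phi$.

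Part 2 extends to bounded noise, which suits divergences with restricted domains.

**Corollary 4.4.** Suppose the coordinates of $X$ are independent, with unimodal densities on $[0,1]$ bounded by $\varrho$. Then the bound of Theorem 4.3 holds when Algorithm 1 is run with $\sigma=1/(2\varrho M\sqrt{2\ln(4M)})$.

Unlike LO-K-means, Algorithm 1 is not monotone, and its output may have a larger loss than that of the K-means algorithm. A variant restores this comparison with high probability. Let $\mathcal A$ be any measurable map from datasets to $\mathcal P$. Examples are an approximation algorithm, or the K-means algorithm with fixed seed indices and an iteration limit.

**Proposition 4.5.** Let $X$ be $\sigma$-smoothed and $0<p<1$. A variant of Function 2 returns, with probability at least $1-p$, an $r$-local solution $P$ with $F_X(P)\le F_X(\mathcal A(X))$. It uses $O\big(\beta^5N^9(d+\log K)^4/(\sigma p)^2\big)$ iterations, each with one call to $\mathcal A$.

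### 4.4. Computational Complexity Analysis

**Theorem 4.6.** The following bounds hold on every dataset.

1. For $r=1$, an iteration takes $O(NK\Gamma)$ time, and Algorithm 1 uses $O((N+K)d)$ space.
2. For fixed $r,K,d,\beta,\Gamma$, an iteration with Function 1 takes $O(N\log^{r-1}N)$ time.
3. For fixed $r$, an iteration with enumeration takes $O((NK)^r\Gamma)$ time.

The constant in part 2 grows exponentially with $rd$, so enumeration is preferable in high dimension. By part 3 and Theorem 4.3, for every fixed $r$ the expected total time on smoothed data is polynomial in $N,K,\Gamma,\beta$ and $1/\sigma$.

## 5. Conclusion

Exact local optimality is compatible with both the iteration cost and the polynomial smoothed complexity of the K-means algorithm. Optimality against $r$ simultaneous moves has the same iteration bound, and for fixed parameters it adds only logarithmic factors to each iteration. These results are theoretical. The constants and exponents are large, and we have not tested the algorithm experimentally.

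## A. Examples of Bregman Divergences

The squared Euclidean distance has $\kappa=1$. For the squared Mahalanobis distance, $\kappa$ is the condition number of its matrix.

Suppose the data lie in $[a,1]^d$ with $a>0$. The KL and Itakura–Saito divergences are generated coordinatewise by $x\ln x$ and $-\ln x$. Extend each function beyond $[a,1]$ by its second-order Taylor polynomials at the endpoints. This changes no clustering loss on the data. The second derivatives then lie in $[1,1/a]$ and $[1,1/a^2]$, respectively. After doubling $\phi$, Assumption 2.1 holds with $\kappa=1/a$ and $\kappa=1/a^2$.

## B. Proofs in Section 4

### B.1. Supporting Lemmas

Assumption 2.1 implies the standard bounds
$$2\|x-y\|\le\|\nabla\phi(x)-\nabla\phi(y)\|\le2\kappa\|x-y\|.\tag{4}$$
To check them, put $g=\nabla\phi(x)-\nabla\phi(y)$. The first follows from $\langle g,x-y\rangle=D(x,y)+D(y,x)$. The second follows from $0\le D(x-\frac g{2\kappa},y)\le D(x,y)-\frac{\|g\|^2}{4\kappa}$.

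Gradients of $F$ and $G$ are taken with respect to the data. Let $G^*(X)=\min_{P\in\mathcal P}G_X(P)$, which is positive when the points are distinct.

**Lemma B.1.** For each $P\in\mathcal P$, the map $X\mapsto G_X(P)$ is $\sqrt\beta$-Lipschitz on $\mathbb R^M$ and vanishes at $0$. If $G^*(X)>0$, then
$$G_{X+U}(P)\le G_X(P)+\langle\nabla G_X(P),U\rangle+e(U),\qquad e(U)=\min\Big\{\frac{\beta\|U\|^2}{2G^*(X)},\,2\sqrt\beta\|U\|\Big\}.$$

*Proof.* The second sum in (1) is convex in $X$. Applying Assumption 2.1 to the first sum gives
$$0\le F_{X+U}(P)\le F_X(P)+\langle\nabla F_X(P),U\rangle+\beta\|U\|^2.$$
Taking $U=-\nabla F/(2\beta)$ yields $\|\nabla F\|^2\le4\beta F$. Hence $F_{X+U}\le(G_X+\sqrt\beta\|U\|)^2$ for all $U$. This proves the Lipschitz bound, and with it the second bound in $e(U)$. The first bound in $e(U)$ follows from the display and $\sqrt{F+y}\le\sqrt F+y/(2\sqrt F)$. At $X=0$ every point equals its center. ∎

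Let $\eta(A)$ be the least distance between two centers of $A$, with $\eta(A)=0$ if a cluster is empty.

**Lemma B.2.** $F(R(A))\le(1-\frac1N)F(A)+\frac12\beta N\eta(A)^2$.

*Proof.* If clusters $a$ and $b$ are merged, let $b$ be the lighter, so that $s_b\le\omega N/2$. Assigning its points to $c_a$ raises the loss by $s_bD(c_b,c_a)\le\frac12\beta N\eta(A)^2$. Filling the first empty cluster removes at least a fraction $1/N$ of the loss. Further fillings and center updates do not increase it. ∎

**Lemma B.3.** Distinct $P,Q\in\mathcal P$ satisfy $\|\nabla F(P)-\nabla F(Q)\|\ge\sqrt2\,\eta(P)$.

*Proof.* By (1), $\nabla_{x_n}F(P)=w_n\big(\nabla\phi(x_n)-\nabla\phi(c_{P(n)}(P))\big)$. Both partitions have $K$ parts, so $Q$ does not refine $P$. Thus two points share a center $c$ in $Q$ but lie in different clusters $a,b$ of $P$. By (4), their two blocks contribute at least
$$4\|c_a(P)-c\|^2+4\|c_b(P)-c\|^2\ge2\eta(P)^2$$
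to the squared norm. ∎

### B.2. Proof of Theorem 4.2

The root records $T_1(P)\neq\emptyset$ and $R(P)$. Hence the output $Q$ exists and (S1) holds.

Call $B\in\mathcal P\setminus\{P\}$ *covered* if it satisfies one of the inequalities in (S2). Recorded assignments are covered, and so is any $B$ whose loss is at least that of a covered one. We prove the following claim by induction on $j$. Applied at the root, it gives (S2).

*If $A$ is a node of depth $i$, and $B\in\mathcal P\setminus\{P\}$ differs from $A$ on $j\le r-i$ points, then $B$ is covered.*

For $j\le1$, the assignment $B$ is recorded. Let $j\ge2$, so that step 2 is performed at $A$. Write $c_k$ and $s_k$ for the centers and weights of $B$. For each of the $j$ moved points put
$$\rho_n=\|x_n-c_{A(n)}\|+\|x_n-c_{B(n)}\|,\qquad z_n=\min\{s_{A(n)},s_{B(n)}\}\in[1,\beta N].$$
Choose a moved point $g$ that maximizes $\rho_n/z_n$. Write $\rho=\rho_g$, $z=z_g$, $a=A(g)$ and $b=B(g)$. Put $\zeta=\max_n\rho_n$, so that $\zeta\le\beta N\rho$.

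Let cluster $k$ be non-empty in $A$. The vector $s_k(A)(c_k(A)-c_k)$ is a signed sum of the terms $w_n(x_n-c_k)$ over the points that enter or leave $k$. Each term has norm at most $\omega\rho_n\le\omega s_k\rho/z$. Moreover, $s_k\le s_k(A)+r\omega\le2r\omega s_k(A)$. Therefore
$$\|c_k(A)-c_k\|\le\min\{r\omega\zeta,\ 2r^2\omega^2\rho/z\}.\tag{5}$$
Evaluating $A$ at the centers of $B$ also gives
$$F(A)\le F(B)+r\beta\zeta^2.\tag{6}$$

**Case 1: $F(B)\ge12r^2\beta^3N^2\zeta^2$.** Since $\|c_a-c_b\|\le\zeta$, inequality (5) gives $\eta(A)\le3r\beta\zeta$. By Lemma B.2 and (6),
$$F(R(A))\le(1-\tfrac1N)F(B)+6r^2\beta^3N\zeta^2\le(1-\tfrac1{2N})F(B).$$
If $R(A)=P$, the second inequality in (S2) holds. Otherwise the first holds, because $R(A)$ is recorded.

**Case 2: $g$ is not alone in its cluster of $B$, and returning it to $a$ lowers the loss.** Let $B^-\in\mathcal P$ be the result. If $B^-=P$, then $B\in T_1(P)$ is recorded. Otherwise $B^-$ is covered by induction, and hence so is $B$.

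**Case 3: neither case applies.** Define the affine function $h(y)=D(y,c_a)-D(y,c_b)$. We first show that
$$h(x_g)\ge\frac{\rho^2}{8\kappa z}.\tag{7}$$
If $g$ is alone in $B$, then $c_b=x_g$ and $h(x_g)\ge\rho^2$. Otherwise put $u=\|x_g-c_a\|$ and $v=\|x_g-c_b\|$. Returning $g$ does not lower the loss, so (2) gives
$$h(x_g)\ge\frac{w_gu^2}{s_a+w_g}+\frac{w_gv^2}{s_b-w_g}\ge\frac{u^2}{2s_a}+\frac{v^2}{s_b}.$$
If $z=s_b$, then $v^2\le zh(x_g)$ and $u^2\le h(x_g)+\kappa v^2$. If $z=s_a$, then $u^2\le2zh(x_g)$, and $v^2\le\kappa u^2$ because $h(x_g)\ge0$. In both cases $u^2,v^2\le2\kappa zh(x_g)$, which proves (7).

Next consider the cell $\mathcal C$ containing $x_g$. Since Case 1 fails, (6) gives $F(A)\le13r^2\beta^5N^4\rho^2$, so $G(A)/N^2\le4r\beta^3\rho$. By (5), $\|x_g-c_a(A)\|\le3r^2\beta^2\rho$. The level of $x_g$ is therefore at most $6r^2\beta^3\rho$, and
$$\operatorname{diam}\mathcal C\le\frac{\rho}{128r^2\beta^2}.\tag{8}$$

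Let $\tilde c_a,\tilde c_b,\mathcal L$ be formed for $\mathcal C$ and $b$. Then $\|\tilde c_k-c_k\|\le2r^2\omega^2\rho/z$ for $k\in\{a,b\}$. This is (5) unless $b$ is empty in $A$. In that case it follows from $z\le s_b\le r\omega$ and $\|\tilde c_b-c_b\|\le2\rho$.

If $x_g\in\mathcal L$, apply the induction hypothesis to the child that moves only $g$ to $b$.

Suppose $x_g\notin\mathcal L$, and put $\tilde h(y)=D(y,\tilde c_a)-D(y,\tilde c_b)$. By (4), the affine function $h-\tilde h$ has gradient of norm at most $8\kappa r^2\omega^2\rho/z$. Every $y\in\mathcal L$ has $\tilde h(y)\ge\tilde h(x_g)$, so (7) and (8) give
$$h(y)\ge h(x_g)-\frac{\rho^2}{16\kappa z}\ge\frac{h(x_g)}2.$$
At least $q+1$ points of $\mathcal L$ are not among the moved points. Choose a set $\mathcal U$ of $q$ of them. Form $B'$ from $B$ by returning $g$ to $a$ and moving $\mathcal U$ to $b$. Then $B'\in\mathcal P$. Different choices of $\mathcal U$ give different clusters containing $g$, so we may choose $\mathcal U$ with $B'\ne P$. Evaluating $B'$ at the centers of $B$ gives
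$$F(B')\le F(B)+(\omega-q/2)\,h(x_g)\le F(B).$$
Finally, $B'$ differs on $j-1$ points from the child of $A$ that moves $\mathcal U$ to $b$. By induction $B'$ is covered, and hence so is $B$. ∎

### B.3. Progress Along a Brownian Path

A *free run* repeats steps 1–3 of Function 2 indefinitely. It reads the data from a standard Brownian motion $(X_t)$ in $\mathbb R^M$ and advances time by $\delta^2$ in each iteration. It starts at distinct points, and the points are almost surely distinct at every later iteration.

Let $0=t_0<t_1<\cdots$ be the iteration times, and let $\mathbb E_i$ denote expectation given the history up to $t_i$. That history determines $t_{i+1}$.

Our potential is a smoothed minimum, as in the usual proof of Tanaka's formula for Brownian local time. Define
$$\theta(u)=|u|-\epsilon\ln(1+|u|/\epsilon),\qquad S(a,b)=\tfrac12\big(a+b-\theta(b-a)\big).$$
We have $0\le\theta(u)\le|u|$, $|\theta'|<1$ and $\theta''(u)=\epsilon/(\epsilon+|u|)^2$. Thus $S$ is symmetric, increases in each argument, and lies between the minimum and the mean of its arguments. Also, $S(a+c,b+c)=S(a,b)+c$.

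Let $\Phi_i=S(G(P),G(Q))$, evaluated on $X_{t_i}$ at the start of iteration $i$. Put
$$I_i=\int_{t_i}^{t_{i+1}}\frac{dt}{G^*(X_t)},\qquad \Delta=\frac{\epsilon}{200\beta N^2\Lambda^2}.$$

**Lemma B.4.** In a free run, $\mathbb E_i\Phi_{i+1}\le\Phi_i-\Delta+3\beta M\,\mathbb E_iI_i$.

*Proof.* Let $P,Q$ be the pair after step 2, and let $\Phi'\le\Phi_i$ be its potential on $X_{t_i}$. Evaluating at $X_{t_i}$, put
$$u=G(Q)-G(P),\quad \mu=\Lambda\delta\ge\epsilon,\quad v=\delta\|\nabla G(Q)-\nabla G(P)\|,\quad \alpha=\delta\sqrt{\beta M}.$$
The increment $U=X_{t_{i+1}}-X_{t_i}$ has conditional law $\mathcal N(0,\delta^2I_M)$. Since $G^*$ is $\sqrt\beta$-Lipschitz, $\mathbb E_iG^*(X_t)\le G^*+\alpha$ throughout the step. Jensen's inequality gives
$$\mathbb E_iI_i\ge\frac{\delta^2}{G^*+\alpha}.\tag{9}$$
The error term of Lemma B.1 therefore satisfies
$$\mathbb E_ie(U)\le\min\Big\{\frac{\alpha^2}{2G^*},2\alpha\Big\}\le\frac{5\alpha^2}{2(G^*+\alpha)}\le\tfrac52\beta M\,\mathbb E_iI_i.$$
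Apply Lemma B.1 to $P$ and $Q$ and use the properties of $S$. With $\xi$ a standard normal variable, we obtain
$$\mathbb E_i\Phi_{i+1}\le\Phi'-\gamma+\tfrac52\beta M\,\mathbb E_iI_i,\qquad \gamma=\tfrac12\big(\mathbb E_\xi\theta(u+v\xi)-\theta(u)\big)\ge0.\tag{10}$$

**Case 1: $u\le-\epsilon$.** Step 1 makes $P$ the better member of the old pair, so $\Phi_i\ge G(P)$. Hence $\Phi'\le G(P)-\epsilon/2\le\Phi_i-\Delta$.

**Case 2: $G(P)<5\beta N\mu$.** Here $G^*+\alpha\le6\beta N\Lambda\delta$, so (9) gives $\mathbb E_iI_i\ge\epsilon/(6\beta N\Lambda^2)\ge\Delta$. The claim follows from (10), since $\beta M/2\ge1$.

**Case 3: $u>-\epsilon$ and $G(P)\ge5\beta N\mu$.** Then $m<\mu<G(P)/(4N)$, so $m=u$ and $|u|\le\mu$. By (S1),
$$G(R(P))\ge G(P)-\epsilon\ge(1-\tfrac1{4N})G(P).$$
Squaring and comparing with Lemma B.2 yields $\eta(P)\ge G(P)/(N\sqrt\beta)$. Now
$$\nabla G(P)-\nabla G(Q)=\frac{\nabla F(P)-\nabla F(Q)}{2G(P)}+\frac{u}{G(P)}\nabla G(Q).$$
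By Lemmas B.3 and B.1, this vector has norm at least
$$\frac1{N\sqrt{2\beta}}-\frac1{5N\sqrt\beta}\ge\frac1{2N\sqrt\beta},$$
and at most $2\sqrt\beta$. Hence $\mu/(2N\sqrt\beta\Lambda)\le v\le\mu/2$.

For $|\xi|\le2$, we have $\theta''\ge\epsilon/(9\mu^2)$ between $u$ and $u+v\xi$. For other $\xi$, the remainder after the linear Taylor term is nonnegative. Since $\mathbb E[\xi^2;|\xi|\le2]>0.72$,
$$\gamma\ge\frac14\cdot\frac{\epsilon}{9\mu^2}\cdot0.72\,v^2=\frac{\epsilon v^2}{50\mu^2}\ge\Delta.\qquad∎$$

**Lemma B.5.** Let $\nu$ count the iterations of a free run with $t_{i+1}\le\bar\tau$. For every starting dataset and pair,
$$\Delta\,\mathbb E\nu\le\sqrt\beta\,\|X_0\|+9\beta N.$$

*Proof.* Put $k=d(N-K)\ge2$. For $P\in\mathcal P$, the datasets that are constant on each cluster form a subspace of codimension $k$. The value $G_X(P)$ is at least the distance from $X$ to this subspace. Bounding $k$ independent Gaussian coordinates gives $\Pr[G_{X_t}(P)\le y]\le(y/\sqrt t)^k$.

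A partition is determined by a spanning forest with $N-K$ edges, so $|\mathcal P|\le N^{2(N-K)}\le N^k$. Consequently,
$$\Pr[G^*(X_t)\le y]\le\min\{1,N^2y^2/t\},\qquad \mathbb E\frac1{G^*(X_t)}\le\frac{2N}{\sqrt t}.$$

The count $\nu$ is bounded, because $\delta\ge\epsilon/\Lambda$. The event $\{i<\nu\}$ is determined at time $t_i$. Summing Lemma B.4 over $i<\nu$ and using $\Phi_\nu\ge0$ gives
$$\Delta\,\mathbb E\nu\le\Phi_0+3\beta M\int_0^{\bar\tau}\frac{2N}{\sqrt t}\,dt\le\sqrt\beta\,\|X_0\|+9\beta N.\qquad∎$$

### B.4. Proof of Theorem 4.3

We compare Function 2 on smoothed data with an *ideal experiment*. In it, a free run starts from $X_0\sim\mathcal N(Y,\varsigma_1^2I_M)$, where $\varsigma_1^2=(1+1/M)\varsigma^2$. The time $\tau$ is drawn independently, and the dataset is defined to be $X=X_\tau$.

**Lemma B.6.** Any event determined by $\tau$ and $(X_t)_{0\le t\le\tau}$ is at most six times as likely in Function 2 as in the ideal experiment. This holds for any distribution of $\tau$ on $[0,\bar\tau]$.

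*Proof.* By the Markov property, step 5 is equivalent to sampling a whole Brownian bridge in advance and reading it at the requested times. In both experiments write $X_0=X+\sqrt\tau Z$. Given $(\tau,Z,X_0)$, the path has the same law in both.

In the ideal experiment, $Z$ is standard normal and independent of $(\tau,X_0)$. The event $\|Z\|^2\le2M$ has probability at least $1/2$. The density ratio of $(\tau,Z,X_0)$ is therefore zero outside this event, and on it is at most
$$2\Big(1+\frac1M\Big)^{M/2}\exp\left[\frac1{2\varsigma^2}\left(\frac{\|X_0-Y\|^2}{1+1/M}-\|X-Y\|^2\right)\right].$$
Use $\|a+b\|^2/(1+1/M)\le\|a\|^2+M\|b\|^2$ with $a=X-Y$ and $b=\sqrt\tau Z$. Since $M\tau\|Z\|^2\le\sigma^2\le\varsigma^2$, the ratio is at most $2e<6$. ∎

**Lemma B.7.** On a $\sigma$-smoothed dataset, Denoise$(X,H)$ fails to return an $r$-local solution with probability at most $6(\Theta/H+3\cdot2^{-J})$, where
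$$\Theta=\frac{4\cdot400^2\beta^2N^4\Lambda^2V^2}{\bar\tau}=O\Big(\frac{\beta^5N^5J^4}{\sigma^2}\Big).$$

*Proof.* Work in the ideal experiment. For a standard Brownian motion $W$ in $\mathbb R^M$ started at zero, Doob's inequality applied to $\exp(\|W_t\|^2/(4T))$ gives
$$\Pr\Big[\sup_{t\le T}\|W_t\|\ge3\sqrt{JT}\Big]\le2^{M/2}e^{-9J/4}\le2^{-J}.\tag{11}$$
Our parameters satisfy $\Delta=2V/H$ and $6\sqrt{\beta J}+9\beta N\le V$. By Lemma B.5, a free run from any dataset of norm at most $6\sqrt J$ has $\mathbb E\nu\le H/2$. The same bound holds in the ideal experiment, since $\mathbb E\|X_0\|\le6\sqrt J$.

Let $i$ be the iteration with $t_i\le\tau<t_{i+1}$, and let $P,m,\delta$ be its values after step 3. We exclude four events.

1. *Some $t\le\bar\tau$ has $\|X_t\|>6\sqrt J$.* We can write $X_t=Y+W_{\varsigma_1^2+t}$, with $\|Y\|\le2\sqrt J$ and $\varsigma_1^2+\bar\tau\le16/9$. By (11), the probability is at most $2^{-J}$.

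2. *The first event does not occur, but $\nu\ge JH$.* Restart the process at iterations $0,H,\dots,(J-1)H$. Whenever the current norm is at most $6\sqrt J$, Markov's inequality bounds by $1/2$ the conditional probability of completing $H$ more steps by time $\bar\tau$. The probability is thus at most $2^{-J}$.

3. *$m<\epsilon$.* Every such step lasts less than $4\epsilon^2/\Lambda^2$. At most $\nu+1$ steps meet $[0,\bar\tau]$, and $\mathbb E(\nu+1)\le H$. Since $\tau$ is independent of the free run, the probability is at most $4\epsilon^2H/(\Lambda^2\bar\tau)=\Theta/H$.

4. *$\|X_\tau-X_{t_i}\|\ge3\sqrt J\delta$.* Given $\tau$, whether an iteration contains $\tau$ is determined at its start. By (11), the probability is at most $2^{-J}$.

Outside these events, Function 2 reaches iteration $i$ within its limit and returns $P$. By (3), every $B\in T_r(P)$ has $G(B)-G(P)\ge m$ on $X_{t_i}$. Since $m\ge\epsilon$, we have $\delta\le2m/\Lambda$. By Lemma B.1, passing from $X_{t_i}$ to $X_\tau=X$ changes each value of $G$ by at most $3\sqrt{\beta J}\delta\le m/2$. Hence $P$ is $r$-local for $X$. Lemma B.6 completes the proof. ∎

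**Proof of Theorem 4.3.** Algorithm 1 stops only after a search on $X$ finds no improvement. Its output is therefore $r$-local by (3). The descent never repeats a partition, so the algorithm stops no later than the first round with $H\ge K^N$. This proves part 1.

It follows that there are at most $J$ rounds, all with $H\le2^J$. Round $H$ uses at most $H+JH+1\le2JH$ iterations. For $H\ge4$, it is reached only if the previous round did not stop.

For the search by enumeration or by Function 1, an $r$-local output $P'$ of Function 2 could still be rejected if the search finds a better assignment outside $T_r(P')$. We therefore specify the test in the new step of Algorithm 1 more precisely. **It also accepts $P'$ when the last iteration of Function 2 certifies it**, that is, when the values $m$ and $X_t$ used in step 3 of that iteration satisfy
$$m\ge2\sqrt\beta\,\|X-X_t\|.\tag{12}$$
This check takes $O(Nd)$ time. By (3) and Lemma B.1, an assignment accepted through (12) is $r$-local for $X$, so part 1 is unaffected. (Without Assumption 2.1, as in Section 4.3, this check is omitted.)

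The proof of Lemma B.7 shows that (12) holds outside the four excluded events. Thus round $H\ge4$ is reached with probability at most $6(2\Theta/H+3\cdot2^{-J})$. The expected number of iterations is at most
$$4J+\sum_{H=4,8,\dots,2^J}2JH\cdot6\Big(\frac{2\Theta}H+3\cdot2^{-J}\Big)=O(J^2\Theta)=O\Big(\frac{\beta^5N^5J^6}{\sigma^2}\Big).$$
Substituting $J=O(N(d+\log K))$ proves part 2. ∎

### B.5. Proofs of Corollary 4.4, Proposition 4.5 & Theorem 4.6

**Proof of Corollary 4.4.** Put $h=1/(2\varrho M)$. For the density $\pi$ of one coordinate, let $\bar\pi(y)=\sup_{|x-y|\le h}\pi(x)$. Unimodality gives $\int\bar\pi\le1+2h\varrho=1+1/M$. For a standard normal $\xi$,
$$\mathbb E\,\bar\pi(x+\sigma\xi)\ge\pi(x)\Pr[|\sigma\xi|\le h]\ge\Big(1-\frac1{2M}\Big)\pi(x).$$
Multiply over all coordinates. The density of $X$ is then at most $2e$ times a mixture of densities $\mathcal N(Y,\sigma^2I_M)$ with $Y\in[-h,1+h]^M$. Each such $Y$ has norm at most $2\sqrt M$, so Theorem 4.3 applies to every component. ∎

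**Proof of Proposition 4.5.** Fix an integer $L$ and modify Function 2 as follows. Use the constant step $\delta=\sqrt{\bar\tau/L}$, put $\epsilon=\Lambda\delta$, and allow $L$ iterations. Draw $\tau$ uniformly from $\{0,\delta^2,\dots,(L-1)\delta^2\}$. In step 2, also consider $\mathcal A(X_t)$ as a replacement for $Q$, unless it equals $P$.

The last iteration now runs on $X$ itself. If it has $m\ge0$, then $P$ is $r$-local and $F_X(P)\le F_X(\mathcal A(X))$.

Consider the ideal experiment. When $m<0$, the step is the one Function 2 would choose, so Lemma B.4 applies. When $m\ge0$, its conclusion holds without the term $-\Delta$, because (10) is valid for any step size. Summing as in Lemma B.5 shows that the expected number of indices $i<L$ with $m<0$ is at most $V/\Delta$. By Lemma B.6, the failure probability is at most
$$\frac{6V}{\Delta L}=\frac{1200\beta N^2\Lambda V}{\sqrt{\bar\tau L}}=\frac32\sqrt{\frac\Theta L}.$$
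Take $L=\lceil3\Theta/p^2\rceil$. ∎

**Proof of Theorem 4.6.** Updating the noisy data and evaluating $P$ and $Q$ takes $O(N\Gamma)$ time. The K-means update and a merge–split each take $O(NK\Gamma)$ time. With the cluster weights and weighted sums stored, (1) gives the loss after moving a bounded number of points in $O(\Gamma)$ time.

For $r=1$ there are $N(K-1)$ single moves, and each one that empties no cluster gives a partition different from $P$. The other two candidates are compared with $P$ in $O(N)$ time. Only a constant number of datasets and assignments, with their centers, are stored. This proves part 1.

For larger $r$, maintain the table of intersection sizes between the clusters of a candidate and those of $P$. A candidate with no empty cluster equals $P$ exactly when this table has $K$ nonzero entries. The table and the counts of nonzero entries and empty clusters are updated in constant time per moved point. Enumerating the $O((NK)^r)$ moves proves part 3.

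For part 2, every point satisfies $\|x_n-c_{A(n)}(A)\|\le G(A)$, so there are at most $1+\lceil2\log_2N\rceil$ levels. For fixed parameters, each cluster and level has a bounded number of cells, and each cell produces a bounded number of children. The tree therefore has $O(\log^{r-1}N)$ nodes. At each node, evaluating the recorded assignments, placing the points in cells and maintaining the bounded lists $\mathcal L$ takes $O(N)$ time. ∎
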